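# How Much Can an Interface Gain in Model Order Reduction with Bounded Inputs?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulation functions let a system and its reduced-order model (ROM) receive different inputs, linked by an interface. Balancing and moment matching give both the same input. We ask how much accuracy the interface can gain. We consider stable linear ROMs, compact convex input sets containing the origin, and systems started at rest, and we require each system to reproduce every output of the other within $\varepsilon$. Let the ROM have order $k$. If the original system is linear and stable, replacing only the input matrix of the ROM gives a same-input model with peak error $O(k\log 2k)\,\varepsilon$. At most $k^2$ further states reduce this to $O(k)\,\varepsilon$. The constants are absolute, and no state budget depending only on $k$ brings the factor below $k+1$. For contractive nonlinear systems, the same-input error is $O(\sqrt\varepsilon)$ for fixed order, contraction rate, Lipschitz constant and speed bound, and the exponent is optimal. Without contraction, that error need not tend to zero with $\varepsilon$. We also bound $\varepsilon$ from below, by Hankel singular values in the linear case and by noisy data in the Lipschitz case.

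**Index Terms.** Model order reduction, simulation functions, interface functions, moment matching, fundamental limits.

## I. Introduction

### A. Motivation

Formal controller synthesis is practical only in low dimension, so it is often carried out on a ROM. Samari, Sandberg, Johansson and Lavaei [1] construct linear ROMs of nonlinear systems from noisy data and certify them by simulation functions (SFs). They identify the notion of error as what separates this approach from balancing: an SF permits two different inputs, coupled by an interface. They do not quantify what this freedom is worth.

The freedom looks considerable. An interface may be nonlinear and may read the entire high-dimensional state, and the ROM may have its own input dimension and input set. It could conceivably make a system reducible that no classical method can reduce. We determine how far this can happen when inputs are bounded and the ROM must retain all behaviors of the system.

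### B. Related Studies

Energy-based methods come with same-input error bounds in terms of Hankel singular values [2], [3], which are also Kolmogorov widths [4]. Moment matching likewise compares responses to a common input [5]. SF-based methods drop this restriction [6], [7], and now cover general nonlinear systems [8] and noisy data [1], [9].

The closest studies connect these families. Tran et al. [10] convert a balanced truncation into an approximate bisimulation, which is the direction opposite to ours. Niu, Shakib and Scarciotti [11] interpret the exact Sylvester equations behind linear interfaces as moment-matching conditions. Their bridge is structural and does not compare attainable errors. The energy-based similarity of [12] is related there to the $\mathcal H_\infty$ distance, but it penalizes the difference between the two inputs, which is unrestricted here. Heeg and Worthmann [13] exhibit a structural bias in same-input linear Koopman models. We know of no earlier bound on the gain of an arbitrary interface.

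Several tools are borrowed. Lemmas 2 and 6 use the idea of Rådström's cancellation law [14], and Lemma 6 combines it with the classical Landau interpolation argument. Lemma 4 is in the spirit of Bourgain's analytic partitions of unity [15] and Nikolski's Wiener-algebra estimates [16], although it uses neither result.

### C. Original Contributions

Let a stable linear ROM of order $k$ have two-sided precision $\varepsilon$, with bounded inputs and zero initial states.

1. For stable linear systems, the interface can be removed at the cost of a factor $O(k\log 2k)$ at the same order, or $O(k)$ at order at most $k+k^2$ (Theorem 1). These factors are independent of the dimension, conditioning and time scales of the system. A Hankel lower bound on $\varepsilon$ follows (Corollary 1).
2. A factor arbitrarily close to $k+1$ occurs, even against same-input models of any prescribed order (Theorem 3). The example has the diagonal, fully actuated form recommended in [1].
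3. For contractive Lipschitz systems with bounded speed, an interface can at most square the error, up to constants (Theorem 2). Squaring occurs, and contraction cannot be omitted (Theorem 4).
4. Given Lipschitz and speed bounds, one noisy experiment bounds $\varepsilon$ from below for linear ROMs of every order (Corollary 2).

### D. Notation

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, and $|\cdot|_\infty$ for the supremum norm of a signal. In the proofs, constants implied by $O(\cdot)$ are absolute.

Transfer matrices $F$ are proper and rational, may have complex coefficients, and have no imaginary poles. The function with values $F(\mathrm i\omega)^*$ is $F^*$, and $\deg F$ is the least degree of a common denominator of the entries. The two-sided impulse response of $F$ is the finite measure $F(dt)$. We set $\|F\|_\infty=\sup_\omega\|F(\mathrm i\omega)\|$ and

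$$\|F\|_1=\sup_{|v|=1}\max\Big\{\int|F(dt)v|,\ \int|F(dt)^*v|\Big\},\qquad \ell(F)=\int\|F'(\mathrm i\omega)\|\,d\omega .$$

For $\varphi$ on $(0,\infty)$, extended by zero, $T_F\varphi$ is the restriction of $F(dt)*\varphi$ to $(0,\infty)$. If $G$ is stable, then $T_{G^*}T_F=T_{G^*F}$ and $T_FT_G=T_{FG}$.

## II. Problem Formulation

### A. Control Systems and Reduced-Order Models

**Definition 1 (System and ROM).** The system and its ROM are

$$\Sigma:\ \dot x=f(x)+Bu,\ \ y=x,\qquad\quad \hat\Sigma:\ \dot{\hat x}=\hat A\hat x+\hat B\hat u,\ \ \hat y=\hat C\hat x,$$

with $x\in\mathbb R^n$ and $\hat x\in\mathbb R^k$, $k\ge1$. The map $f$ is $C^1$ with $f(0)=0$, $\Sigma$ is forward complete, and $\hat A$ is Hurwitz. Inputs are measurable, with values in compact convex sets $U\subset\mathbb R^m$ and $\hat U\subset\mathbb R^{\hat m}$ containing $0$. Both systems start at $0$. The reachable set of $\Sigma$ is denoted by $\mathcal R$.

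**Definition 2 (Same-Input Model).** A same-input model is a real system $\dot z=\tilde Az+\tilde Bu$, $\tilde y=\tilde Cz$, $z(0)=0$. Its *error* is $\sup_u|x_u-\tilde y_u|_\infty$, over all inputs of $\Sigma$.

### B. Simulation Functions

**Definition 3 (Equivalence).** The ROM is *$\varepsilon$-equivalent* to $\Sigma$ if

- (E1) for every $\hat u$ there is $u$ with $|x_u-\hat y_{\hat u}|_\infty\le\varepsilon$;
- (E2) for every $u$ there is $\hat u$ with $|x_u-\hat y_{\hat u}|_\infty\le\varepsilon$.

**Definition 4 (SF).** A $C^1$ function $\mathcal S(x,\hat x)\ge|x-\hat C\hat x|^2$ is an SF from $\hat\Sigma$ to $\Sigma$ with precision $\varepsilon$ if $\mathcal S(0,0)\le\varepsilon^2$ and, for some $\kappa>0$, its Lie derivative satisfies

$$\forall x,\hat x,\ \forall\hat u\in\hat U,\ \exists u\in U:\qquad \mathscr L\mathcal S\le-\kappa(\mathcal S-\varepsilon^2).$$

Exchanging the roles of $u$ and $\hat u$ defines an SF in the reverse direction.

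This is [1, Definition 3], normalized, with the input term maximized over $\hat U$. An interface that selects $u$ keeps $\mathcal S\le\varepsilon^2$ and so gives (E1).

**Remark 1 (On the Two Directions).** The guarantee in [1] is (E1). The zero ROM satisfies (E1) exactly, so (E1) alone cannot measure accuracy. Condition (E2) ensures that no behavior is lost, and is the approximate form of the second design requirement in [6], [8]. A same-input model with error $\varepsilon$ satisfies both conditions.

> **Problem 1.** Given an $\varepsilon$-equivalent ROM of order $k$, determine how accurate a same-input model of comparable order can be made, uniformly in $n$.

## III. Interface-Removal Framework

Sections III-A to III-C assume that $f(x)=Ax$ with $A$ Hurwitz, and write $g(t)=e^{At}B$. Section III-D treats nonlinear systems.

### A. Filters That Annihilate the ROM

If $\hat C=0$, the zero model has error at most $\varepsilon$. Otherwise we delete unobservable states, which only improves the bounds, and choose coordinates in which

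$$\hat A^\top+\hat A+\hat C^\top\hat C=0. \tag{1}$$

Then $\Theta(s)=I-\hat C(sI-\hat A)^{-1}\hat C^\top$ is unitary on the imaginary axis. By the Blaschke–Potapov factorization [17], it is a product of $k$ all-pass factors

$$I-\frac{2\alpha_j}{s-\lambda_j}P_j, \tag{2}$$

where $\lambda_j=-\alpha_j+\mathrm i\omega_j$ are the eigenvalues of $\hat A$ and the $P_j$ are rank-one orthogonal projectors.

Both Gramians of $\Theta$ equal $I$. With $\varpi(\omega)=\|\hat C(\mathrm i\omega I-\hat A)^{-1}\|_F^2$, the resolvent identity, Plancherel's theorem and the Cauchy–Schwarz inequality therefore give

$$\int\Theta(dt)^*\hat Ce^{\hat At}=0,\qquad \int\varpi=2\pi k,\qquad \ell(\Theta)\le2\pi k, \tag{3}$$

$$\int\frac{\|\Theta(\mathrm i\omega)-\Theta(\mathrm i\omega')\|_F^2}{(\omega-\omega')^2}\,d\omega'=2\pi\varpi(\omega). \tag{4}$$

The next estimates are classical; see [3] for the first, while the last is Hardy's inequality.

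**Lemma 1 (Norm Estimates).**

(a) $\|F\|_1\le(2\deg F+1)\|F\|_\infty$.

(b) If $F$ is scalar and strictly proper with impulse response $\phi$, then $\int|t||\phi|^2dt\le\deg F\,\|F\|_\infty^2$.

(c) If $F$ is stable, then $\|F\|_1\le\|F\|_\infty+\ell(F)/2$.

*Proof.* It suffices to treat a column $F$. The Hankel singular values $\sigma_j$ of its stable part are at most $\|F\|_\infty$. In a balanced realization $(A_0,B_0,C_0)$ of that part,

$$\int_0^\infty|\phi|\le\int_0^\infty\|C_0e^{A_0t/2}\|_F\,|e^{A_0t/2}B_0|\,dt\le2\sum\sigma_j,\qquad \int_0^\infty t|\phi|^2=\sum\sigma_j^2.$$

The antistable part is treated by time reversal. This proves (a) and (b).

For (c), factor $F'=o\cdot(F'/o)$, where $o$ is scalar and outer with $|o|^2=|F'|$ on the axis. Then $-t\phi=\phi_1*\phi_2$ for causal functions of squared $L^2$ norm $\ell(F)/2\pi$. Hilbert's inequality gives $\int|\phi|\le\iint|\phi_1(t)||\phi_2(s)|(t+s)^{-1}\,dt\,ds\le\ell(F)/2$. ∎

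The following lemma extracts from equivalence a statement in which the interface no longer appears.

**Lemma 2 (Cancellation).** Let $\hat\Sigma$ be $\varepsilon$-equivalent to $\Sigma$. If a finite $\mathbb C^n$-valued measure $\nu$ on $[0,\infty)$ satisfies $\int\nu(dt)^*\hat Ce^{\hat At}=0$, then

$$\Big|\int\nu(dt)^*e^{At}x\Big|\le2\varepsilon\int|\nu(dt)|\qquad\text{for all }x\in\mathcal R.$$

*Proof.* After multiplying $\nu$ by a unimodular scalar and taking its real part, it suffices to bound the integral from above for real $\nu$. Put $s_T=\sup_u\int\nu(dt)^\top x_u(T+t)$, and define $\hat s_T$ likewise from $\hat y$. Equivalence gives $|s_T-\hat s_T|\le\varepsilon\int|\nu(dt)|$.

The inputs before and after $T$ can be chosen independently. Hence

$$s_T=s_0+\sup_u\int\nu(dt)^\top e^{At}x_u(T).$$

The same identity for the ROM reads $\hat s_T=\hat s_0$, because $\nu$ annihilates its free responses. Thus $s_T-s_0\le2\varepsilon\int|\nu(dt)|$ for every $T$. ∎

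**Lemma 3 (Error Kernels).** Let $\hat\Sigma$ be $\varepsilon$-equivalent to $\Sigma$. Let $a_j,c_j$ be finitely many scalar transfer functions, with each $a_j$ stable, and put

$$e=\sum_jT_{\Theta c_j}T_{(\Theta a_j)^*}\,g. \tag{5}$$

Then every input of $\Sigma$ satisfies $|e*u|_\infty\le2\varepsilon\sum_j\|\Theta c_j\|_1\|\Theta a_j\|_1$.

*Proof.* Fix $j$ and let $G=\Theta a_j$. Then $T_{G^*}g=Mg$ with $M=\int G(dt)^*e^{At}$. By (3),

$$\int G(dt)^*\hat Ce^{\hat At}=\Big(\int\Theta(dt)^*\hat Ce^{\hat At}\Big)\int\overline{a_j(dt)}\,e^{\hat At}=0.$$

Lemma 2, applied to $G(dt)v$ for unit vectors $v$, gives $|Mx|\le2\varepsilon\|G\|_1$ on $\mathcal R$.

Shift $Mg$ by $\sigma$, restrict it to $(0,\infty)$ and convolve with $u$. The result is $Mx_u(t-\sigma)$ if $\sigma\ge0$, where $x_u=0$ at negative times, and $Me^{A|\sigma|}x_u(t)$ if $\sigma<0$. Both states lie in $\mathcal R$, since $0\in U$. Integrating against $(\Theta c_j)(d\sigma)$ proves the claim. ∎

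### B. Two Partitions of Unity

Taking $a_1=c_1=1$ in (5) costs $\|\Theta\|_1^2\le(2k+1)^2$. We reduce this cost by splitting the constant $1$ into pieces, each of which sees only part of the spectrum.

**Lemma 4 (Analytic Partition).** There are finitely many stable scalar $a_j,b_j$ with

$$\sum_ja_jb_j=1,\qquad \sum_j\|\Theta a_j\|_1\|\Theta b_j^*\|_1=O(k\log2k).$$

*Proof.* Put $\Gamma=(2k)^{10}$, $R_l=\Gamma^l$ and $\theta=2k\Gamma^{-1/2}=(2k)^{-4}$. Pointwise estimates refer to $s=\mathrm i\omega$.

*Step 1: notch filters.* The *$r$-blocks* of a nonempty set $S\subseteq\{1,\dots,k\}$ are the classes obtained by linking indices whose frequencies $\omega_j$ differ by at most $r$. Define

$$h_l^S(s)=\prod_{\bar\omega}\frac{s-\mathrm i\bar\omega}{s-\mathrm i\bar\omega+R_l},\qquad h^S_{-\infty}=1,\quad h^S_\infty=0,$$

where $\bar\omega$ runs over the largest frequencies of the $R_{l-1}$-blocks of $S$. With $\rho_S(\omega)=\min_{j\in S}|\omega-\omega_j|$, we have

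$$|h_l^S|\le\min\{1,(\rho_S+kR_{l-1})/R_l\},\qquad |1-h_l^S|\le|S|R_l/\rho_S. \tag{6}$$

Thus $|h_l^S|\le\theta$ where $\rho_S\le R_{l-1/2}$, and $|1-h_l^S|\le\theta$ where $\rho_S\ge R_{l+1/2}$.

To a triple $(S,l,l')$ with $-\infty\le l<l'\le\infty$, associate

$$a=h_l^S-h_{l'}^S,\qquad b=h_{l-1}^S-h_{l'+1}^S,\qquad W=\{\omega:R_{l-3/2}\le\rho_S(\omega)\le R_{l'+3/2}\}.$$

It follows that

$$|a|,|b|\le2,\qquad \|a(1-b)\|_\infty=O(\theta),\qquad |a|,|b|=O(\theta)\ \text{ outside }W. \tag{7}$$

*Step 2: choice of triples.* Consider the $k$ dampings $\alpha_j$ and the $k-1$ gaps between consecutive frequencies. For $l\in\mathbb Z$, let $n_l$ count those lying in the window $(R_{l-4},R_{l+4}]$. Then $\sum_ln_l\le16k$.

A *cluster* at level $l$ is an $R_{l+4}$-block of the full index set. Call it *busy* if one of its dampings or internal gaps lies in the window, and *idle* otherwise. Let $S_l$ be the union of the busy clusters.

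Split $\mathbb Z$ into $O(k)$ intervals $[l,l')$: the single levels with $n_l>0$, and the maximal intervals on which $n_l=0$. The clusters do not change within an interval. Let $\mathcal P$ consist of its idle clusters, together with $S_l$ if there are busy clusters. Distinct members of $\mathcal P$ are more than $R_{l'+3}$ apart, and there is only one member if $l'=\infty$.

For $p\in\{l,l'\}$, the filter of the full index set is $h_p=\prod_{S\in\mathcal P}h_p^S$. At any $\omega$, all but at most one member of $\mathcal P$ lie at distance at least $R_{l'+3}/2$. Hence (6) gives

$$\Big\|(1-h_p)-\sum_{S\in\mathcal P}(1-h_p^S)\Big\|_\infty=O(\theta).$$

So $h_l-h_{l'}=\sum_{S\in\mathcal P}(h_l^S-h_{l'}^S)$ up to two such remainders. Summed over the intervals, the left sides telescope to $1$. Joining consecutive terms with the same idle cluster leaves two kinds of triples:

- *busy triples* $(S_l,l,l+1)$ with $n_l>0$;
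- *idle triples* $(S,l,l')$, where $[l,l')$ is a maximal interval on which $S$ is an idle cluster.

The clusters of all levels are nested or disjoint, so at most $2k-1$ sets occur, each on an interval of levels. Two idle triples of one set are separated by a level at which that set is busy. There are therefore at most $2k+\sum n_l\le18k$ idle triples.

By (7), we obtain $1=\sum ab+\sum r$. The first sum is over the triples, and the second has $O(k)$ stable terms of degree $O(k)$ with $\|r\|_\infty=O(\theta)$. Regard each $r$ as the product $r\cdot1$. By Lemma 1(a), these terms cost $O(k^3\theta)=O(1)$ in total. It remains to estimate $\|\Theta q\|_1$ for $q\in\{a,b^*\}$.

*Step 3: idle triples.* The internal gaps of $S$ are at most $R_{l-4}$. The filters therefore have a single notch frequency $\bar\omega$, and $\deg q\le2$. On $W$ we have $|\omega-\bar\omega|\le2R_{l'+3/2}$.

A factor (2) with $j\in S$ and $\alpha_j\le R_{l-4}$ is within $2\Gamma^{-5/2}$ of $I$ on $W$. Every other pole satisfies $|\mathrm i\bar\omega-\lambda_j|>R_{l'+3}$. On $W$, its factor differs from its value at $\bar\omega$ by at most

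$$\frac{2|\omega-\bar\omega|}{|\mathrm i\bar\omega-\lambda_j|}\le4\Gamma^{-3/2}.$$

Together with (7), this gives $\|(\Theta-\Theta_0)q\|_\infty=O(\theta)$ for a constant unitary $\Theta_0$. Lemma 1(a) yields $\|\Theta q\|_1=O(1)$. The idle triples cost $O(k)$ in total.

*Step 4: busy triples.* The set $S_l$ has at most $2n_l$ blocks at distance $R_{l-2}$, so $\deg q\le4n_l$. Moreover, $q$ is strictly proper, and summing over its first-order factors gives

$$\|q\|_{L^2}=O(kR_{l+2}^{1/2}),\qquad \|q'\|_{L^2}=O(kR_{l-1}^{-1/2}).$$

On $W$, $\rho_{S_l}$ equals the distance to the set of all frequencies. In particular, each $\omega$ lies in the sets $W$ of at most five busy triples.

Let $\phi$ be the impulse response of $F=\Theta qv$ or $F=(\Theta q)^*v$, where $|v|=1$. We bound $\int|\phi|$ on three ranges by the Cauchy–Schwarz inequality.

The range $|t|\le1/R_{l+3}$ contributes $O(k\Gamma^{-1/2})=O(1)$.

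For $|t|\ge1/R_{l-11}$, let $\Theta_1$ be $\Theta$ with the factors having $\alpha_j\le R_{l-4}$ deleted. These factors are within $2\Gamma^{-5/2}$ of $I$ on $W$. Thus $\|(\Theta-\Theta_1)q\|_1=O(k\theta)$ by (7) and Lemma 1(a). Since $\|\Theta_1'\|_\infty\le2k/R_{l-4}$, the $L^2$ norm of $\|(\Theta_1q)'\|$ is $O(k^2R_{l-10}^{-1/2})$. This range therefore contributes $O(k\theta+k^2\Gamma^{-1/2})=O(1)$.

On the remaining range, $\int dt/|t|=28\log\Gamma$. Plancherel's theorem, Lemma 1(b) and (4) give

$$\int|t||\phi|^2dt=\frac1{4\pi^2}\iint\frac{|F(\mathrm i\omega)-F(\mathrm i\omega')|^2}{(\omega-\omega')^2}\,d\omega\,d\omega'\le2\deg q\,\|q\|_\infty^2+\frac1\pi\int|q|^2\varpi .$$

Consequently,

$$\|\Theta q\|_1^2=O\Big(\big(n_l+\textstyle\int_W\varpi\big)\log2k\Big).$$

Summing over the busy triples, and using their bounded overlap and (3), gives $O(k\log2k)$. ∎

**Lemma 5 (Power-Complementary Partition).** There are stable scalar $a_1,\dots,a_{J+1}$, with $J\le k/4$ and a common denominator of degree $2J$, such that

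$$\sum_j|a_j(\mathrm i\omega)|^2=1,\qquad \|\Theta a_j\|_1=O(1).$$

*Proof.* Take the Butterworth pair $\mathsf L(s)=1/(s^2+\sqrt2s+1)$ and $\mathsf H(s)=s^2\mathsf L(s)$, for which $|\mathsf L|^2+|\mathsf H|^2=1$. Adding the variations of modulus and phase gives $\ell(\mathsf L)=\ell(\mathsf H)\le2+2\pi<9$.

Start with $\Phi=\Theta$ and repeat the following step while $\ell(\Phi)>16\pi$. Choose $d$ so that the largest mass of an interval of length $d$, under the measure $\|\Phi'\|d\omega$, equals $16\pi$. Let $\bar\omega$ be the center of a maximizing interval. Let $\mathsf L_j,\mathsf H_j$ be $\mathsf L,\mathsf H$ evaluated at $(s-\mathrm i\bar\omega)/d$.

On the chosen interval $|\mathsf H_j|\le1/4$, so

$$\ell(\Phi\mathsf H_j)\le\ell(\Phi)-12\pi+9\le\ell(\Phi)-8\pi .$$

Tiling the line by translates of that interval gives

$$\ell(\Phi\mathsf L_j)\le16\pi\Big(3+2\sum_{p\ge2}(p-\tfrac12)^{-2}\Big)+9\le80\pi+9 .$$

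Now replace $\Phi$ by $\Phi\mathsf H_j$.

By (3), the procedure stops after $J\le k/4$ steps. Put $a_j=\mathsf H_1\cdots\mathsf H_{j-1}\mathsf L_j$ for $j\le J$, and $a_{J+1}=\mathsf H_1\cdots\mathsf H_J$. The squared moduli telescope to $1$, and Lemma 1(c) bounds each $\|\Theta a_j\|_1$. ∎

### C. Construction of Same-Input Models

**Theorem 1 (Interface Removal).** Let $\Sigma$ be linear with $A$ Hurwitz, and let $\hat\Sigma$ be an $\varepsilon$-equivalent ROM of order $k$. The following hold with an absolute constant $c$.

(i) For some $\tilde B$, the same-input model $(\hat A,\tilde B,\hat C)$ has error at most $c\,k\log(2k)\,\varepsilon$.

(ii) Some same-input model of order at most $k(1+\min\{m,\operatorname{rank}\hat C\})$ has error at most $c\,k\,\varepsilon$.

(iii) In the coordinates (1), let $\hat A^\top\Lambda+\Lambda A+\hat C^\top=0$. Then $(\hat A,\Lambda B,\hat C)$ has error at most $2(2k+1)^2\varepsilon$.

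*Proof.* We first identify the kernel of $T_{\Theta^*}$. For integrable $\varphi$, put $z(t)=\int_0^\infty e^{\hat A^\top\sigma}\hat C^\top\varphi(t+\sigma)\,d\sigma$. Then $T_{\Theta^*}\varphi=\varphi-\hat Cz$ and $\dot z=-\hat A^\top z-\hat C^\top\varphi$. By (1),

$$T_{\Theta^*}\varphi=0\quad\Longrightarrow\quad\varphi(t)=\hat Ce^{\hat At}z(0). \tag{8}$$

For (i), use Lemma 4 in (5), with $c_j=b_j^*$. Then

$$T_{\Theta^*}e=\sum_jT_{b_j^*}T_{(\Theta a_j)^*}g=T_{\Theta^*}g .$$

By (8), $\operatorname{Re}(g-e)=\hat Ce^{\hat At}\tilde B$ for a real matrix $\tilde B$. The error kernel of this model is $\operatorname{Re}e$, and Lemma 3 gives the bound.

For (iii), take $a_1=c_1=1$, so that $e=T_\Theta r$ with $r=T_{\Theta^*}g$. By (3), $\int e^{\hat A^\top t}\hat C^\top e(t)\,dt=0$. Hence (8), applied to $g-e$, has $z(0)=\int e^{\hat A^\top t}\hat C^\top g(t)\,dt=\Lambda B$. Lemmas 1(a) and 3 give the bound.

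For (ii), use Lemma 5 in (5), with $c_j=a_j$. Then $|e*u|_\infty=O(k)\varepsilon$ and

$$g-e=\hat Ce^{\hat At}\Lambda B+T_\Theta r_0,\qquad r_0=r-\sum_jT_{a_j}T_{a_j^*}r .$$

Since $\sum a_ja_j^*=1$, the function $r_0$ is a sum of responses of the $a_j$ to signals supported on $t<0$. Its entries therefore solve one homogeneous constant-coefficient differential equation of order $2J$. Those of $\operatorname{Re}r_0$ solve a real equation of order $4J\le k$.

Let $P$ be the orthogonal projector onto the range of $\hat C$, which commutes with $\Theta$. The kernel $P\operatorname{Re}r_0$ has a realization with at most $k\min\{m,\operatorname{rank}\hat C\}$ states. Call its output $v$, and append

$$\dot z=\hat Az+\Lambda Bu-\hat C^\top v,\qquad \tilde y=\hat Cz+v .$$

The resulting impulse response is $P\operatorname{Re}(g-e)$. Hence $x-\tilde y=(I-P)x+P(\operatorname{Re}e)*u$, and $|(I-P)x|\le\varepsilon$ by (E2). ∎

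**Corollary 1 (Hankel Lower Bound).** In the setting of Theorem 1, let $U$ contain the unit ball, and let $\sigma_1\ge\sigma_2\ge\cdots$ be the Hankel singular values of $\Sigma$. Then

$$\varepsilon\ge\frac{\sigma_{k+1}}{2\sqrt2\,(2k+1)} .$$

*Proof.* The error system in (iii) is $\Theta(s)M(sI-A)^{-1}B$, where $|Mx|\le2(2k+1)\varepsilon$ on $\mathcal R$. The inputs $\operatorname{Re}(ve^{\mathrm i\omega t})$ with $|v|=1$ show that its $\mathcal H_\infty$ norm is at most $2\sqrt2(2k+1)\varepsilon$. Every stable model of order at most $k$ has $\mathcal H_\infty$ error at least $\sigma_{k+1}$ [2]. ∎

**Remark 2 (On Moment Matching).** The model in (iii) matches the moments of $\Sigma$ at $(-\hat A^\top,\hat C^\top)$ in the sense of [11, eq. (6)]. Every two-sided ROM of a stable linear system thus supplies interpolation data with a guaranteed peak error.

### D. Extension to Nonlinear Systems

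**Assumption 1 (Regularity).** We have $\|Df\|\le L$ on a convex set $X\supseteq\mathcal R$, and $|f(x)+Bu|\le V$ on $\mathcal R\times U$.

**Lemma 6 (Near-Affinity).** Let Assumption 1 hold, and let $\Sigma$ have an $\varepsilon$-equivalent ROM of any order. For $x_j\in\mathcal R$ and convex weights $p_j$,

$$\Big|\sum p_jf(x_j)-f\Big(\sum p_jx_j\Big)\Big|\le4\sqrt{LV\varepsilon}+2L\varepsilon .$$

*Proof.* Write the vector on the left as $\Delta v$, with $\Delta\ge0$ and $|v|=1$. Let $u^\star$ maximize $v^\top Bu$ on $U$. By waiting at the origin, choose trajectories that reach the $x_j$ at a common time $T$, and continue all of them with $u^\star$. Let $\bar x(t)$ be their weighted mean.

The ROM output trajectories form a convex set. Applying (E2) and then (E1) therefore gives a trajectory $x$ of $\Sigma$ with $|x-\bar x|_\infty\le2\varepsilon$. For almost every $t\ge T$, the choice of $u^\star$ implies

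$$v^\top(\dot{\bar x}-\dot x)\ge\Delta-2L\varepsilon-2LV(t-T).$$

Integration gives $4\varepsilon\ge(\Delta-2L\varepsilon)\tau-LV\tau^2$ for every $\tau>0$. Optimizing over $\tau$ proves the claim. ∎

**Theorem 2 (Square-Root Law).** Let $\hat\Sigma$ be an $\varepsilon$-equivalent ROM of order $k$. Let Assumption 1 hold with $X$ also containing the ROM outputs, and let $Df+Df^\top\preceq-2\mu I$ on $X$, with $\mu>0$. Then some same-input model of order at most $k$ has error at most

$$\frac{8k+11}{\mu}\big(\sqrt{LV\varepsilon}+L\varepsilon\big).$$

*Proof.* Let $\mathcal C$ be the closure of the set of reachable ROM outputs. It is compact and convex, contains $0$, and has dimension $d\le k$. If $d=0$, the zero model suffices. The sets $\mathcal C$ and $\mathcal R$ are within Hausdorff distance $\varepsilon$. Hence Lemma 6 holds on $\mathcal C$ with right side $\delta=4(\sqrt{LV\varepsilon}+L\varepsilon)$.

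Let $\bar A$ be the mean of $Df$ over $\mathcal C$ with respect to $d$-dimensional volume. Fix $v\in\mathcal C\setminus\{0\}$, and slice $\mathcal C$ into chords $[a,a+\vartheta v]$. With weights proportional to $(1,\vartheta)$, the pairs $(a,v)$ and $(a+\vartheta v,0)$ have the same mean. Therefore

$$|f(a+\vartheta v)-f(a)-\vartheta f(v)|\le2(1+\vartheta)\delta .$$

On the $(d-1)$-dimensional projection of $\mathcal C$ along $v$, the function $\vartheta$ is concave, nonnegative, and at least $1$ somewhere. Comparison with a cone shows that its mean is at least $1/d$. Integrating over the chords gives

$$|\bar Av-f(v)|\le2\delta\,\frac{\int(1+\vartheta)}{\int\vartheta}\le2(k+1)\delta .$$

Let $P$ project orthogonally onto the span of $\mathcal C$. On that span, take $\dot z=P\bar Az+PBu$ and $\tilde y=z$. For $x\in\mathcal R$, comparison with the nearest point of $\mathcal C$ gives $|x-Px|\le\varepsilon$ and $|f(x)-\bar APx|\le2L\varepsilon+2(k+1)\delta$. Moreover,

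$$\tfrac d{dt}(Px-z)=P\bar A(Px-z)+P(f(x)-\bar APx),\qquad \bar A+\bar A^\top\preceq-2\mu I .$$

Thus $|x-z|\le\varepsilon+(2L\varepsilon+2(k+1)\delta)/\mu$. The claim follows because $\mu\le L$. ∎

Now take input and state samples $\mathbb U,\mathbb X$ from an experiment started at rest with inputs in $U$. As in [1], the exact derivatives are $\mathbb X^++\mathbb E$, where $\mathbb X^+$ is known and $\mathbb E\mathbb E^\top\preceq\mathcal E\mathcal E^\top$.

**Corollary 2 (Data-Driven Lower Bound).** Let Assumption 1 hold. Let $q$ satisfy $\mathbb Xq=0$, $\mathbb Uq=0$, $\sum q_j=0$ and $\sum|q_j|=1$. Every $\varepsilon$-equivalent ROM, of any order, satisfies

$$4\sqrt{LV\varepsilon}+2L\varepsilon\ \ge\ |\mathbb X^+q|-\|\mathcal E\|\,|q| .$$

*Proof.* We have $(\mathbb X^++\mathbb E)q=\sum q_jf(x_j)$. The positive and negative parts of $2q$ are convex weights with the same mean state. Apply Lemma 6 to each, and use $|\mathbb Eq|\le\|\mathcal E\||q|$. ∎

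## IV. Discussion

### A. On the Bounds

The upper bounds use only (E1) and (E2). They therefore cover every form of SF, as well as dynamic or noncausal interfaces, whether obtained from a model or from data. Corollary 2 needs neither a dictionary nor a rank condition. When it rules out a two-sided precision, increasing the order of the ROM cannot help.

Finding the best $\tilde B$ in Theorem 1(i) is a convex problem. The constant $c$ has not been optimized, and the explicit bound (iii) is the useful one for small $k$.

### B. Underlying Limitations

The results concern two-sided closeness without additional state constraints. They do not restrict a ROM that deliberately represents only some behaviors, as (E1) alone permits.

At exactly the same order, a logarithmic gap remains between Theorems 1(i) and 3. The example in Theorem 3 has $k+1$ inputs in a Euclidean ball, so the worst factor for a single input is left open. Theorem 2 is shown to be sharp only in the exponent of $\varepsilon$.

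## V. Case Studies

### A. Chains of Lags: A Gain of $k+1$

**Theorem 3 (Linear Lower Bound).** Let $k,N\ge1$ and $c_0<k+1$. There are a stable linear $\Sigma$, a number $\varepsilon>0$ and an $\varepsilon$-equivalent ROM of order $k$ such that every same-input model of order at most $N$ has error at least $c_0\varepsilon$. Moreover, $U$ and $\hat U$ are unit balls, $\hat A$ is diagonal, $\hat B=\gamma I$, $\operatorname{rank}\hat C=1$, and SFs of precision $\varepsilon$ exist in both directions.

*Proof. Step 1: construction.* Fix $\delta\in(0,1/2)$ and put $h=1/(2N+1)$. A chain of $q\ge2$ equal lags has impulse response $\psi(t)=q^qt^{q-1}e^{-qt}/(q-1)!$. This is a probability density with mean $1$ and variance $1/q$. Choose $q$ so that its mass outside $I_0=[1-h/2,1+h/2]$ is at most $\delta$. Set

$$b=\max\{1,\|\psi'\|_{L^1}/\delta\},\qquad D=2bk/\delta,\qquad \tau_j=D^{2j},\qquad \psi_j(t)=\psi(t/\tau_j)/\tau_j .$$

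The input is $u=(v,w)\in\mathbb R^k\times\mathbb R$. The system consists of $k+1$ chains with outputs $\chi_j=\psi_j*w$, $0\le j\le k$, and $k$ further states $z_j$. These states and the ROM obey

$$\dot z_j=-\frac b{\tau_j}z_j+\gamma v_j,\qquad \dot{\hat x}_j=-\frac b{\tau_j}\hat x_j+\gamma\hat u_j,\qquad 1\le j\le k .$$

We first compare the scalar outputs $\sigma=\sum_{j=1}^kz_j+\sum_{j=0}^k\chi_j$ and $\hat\sigma=\sum_{j=1}^k\hat x_j$.

*Step 2: interfaces.* The choice $u=(\hat u,0)$ gives $\sigma=\hat\sigma$. For the reverse direction, put $d_j=\hat x_j-z_j$, $K=\|\sum_j\psi_j\|_{L^2}^2/\delta^2$ and $\gamma=4\sqrt kK$. Use

$$\hat u_j=v_j+\frac K\gamma w^2(\chi_j-d_j).$$

Fix $t$, and let $\pi$ be the probability measure on $[0,t]$ with $\pi([0,s])=\exp(-K\int_s^tw^2)$. Variation of constants and $\chi_j(0)=0$ give

$$d_j(t)=\int e^{-b(t-s)/\tau_j}\chi_j(s)\,\pi(ds).$$

Hence $|d_j|\le1$ and $|\hat u|\le\sqrt{1-w^2}+w^2/2\le1$, so the interface is admissible. Also,

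$$\sigma(t)-\hat\sigma(t)=\int\Big[\chi_0(t)+\sum_{j\ge1}\big(\chi_j(t)-e^{-b(t-s)/\tau_j}\chi_j(s)\big)\Big]\pi(ds).$$

The input after time $s$ contributes at most $\delta(K\int_s^tw^2)^{1/2}$ to the bracket. Under $\pi$, the quantity $K\int_s^tw^2$ is a truncated unit exponential variable. This contribution thus has mean at most $\delta$.

With $\vartheta=t-s$, the input before time $s$ contributes at most

$$\min\{1,1/\vartheta\}+\sum_{j\ge1}\beta(\vartheta/\tau_j),\qquad \beta(\vartheta)=\int_0^\infty|\psi(r+\vartheta)-e^{-b\vartheta}\psi(r)|\,dr. \tag{9}$$

The choice of $b$ gives $\beta(\vartheta)\le1-e^{-b\vartheta}+\delta b\vartheta e^{-b\vartheta}$. Markov's inequality gives $\beta(\vartheta)\le1/\vartheta+e^{-b\vartheta}$. Hence

$$\beta(\vartheta)\le\min\{1+\delta,\ 2b\vartheta,\ 2/\vartheta\}.$$

By the separation of the $\tau_j$, all but at most one of the $k+1$ terms in (9) are at most $2b/D$. Therefore $|\sigma-\hat\sigma|_\infty\le1+3\delta$.

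To obtain $y=x$, take as coordinates $\sigma$ and a small multiple of every state other than $z_1$. Put $\hat y=(\hat\sigma,0)$. All states are bounded, so for a small enough multiple both interfaces have error at most $\varepsilon_0=1+4\delta$.

*Step 3: SFs.* We use a set-induced Lyapunov function, as in [18]. Consider the reverse interface; the other direction is symmetric. Let $\Omega$ be the closed convex hull of the joint states $\zeta=(x,\hat x)$ reachable under it. Then $|x-\hat C\hat x|\le\varepsilon_0$ on $\Omega$.

From each point of $\Omega$, and for each constant $u$, some input $\hat u$ keeps the state in $\Omega$. This holds at reachable points, and persists under convex combinations and weak-$*$ limits of inputs. Thus $\min_{\hat u\in\hat U}p^\top\dot\zeta\le0$ for every outward normal $p$ of $\Omega$ at $\zeta$.

Let $\mathcal A=\operatorname{diag}(A,\hat A)$, and choose $Q\succ0$ and $\kappa>0$ with $\mathcal A^\top Q+Q\mathcal A\preceq-\kappa Q$. The squared $Q$-distance $Z$ to $\Omega$ is $C^1$. Its gradient is $2Q(\zeta-\zeta_0)$, which is an outward normal at the nearest point $\zeta_0$. Consequently $\min_{\hat u}\mathscr LZ\le-\kappa Z$. For $\varepsilon=1+5\delta$ and large $c_1$, the function $\varepsilon^2+c_1Z$ dominates $|x-\hat C\hat x|^2$ and is the required SF.

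*Step 4: same-input models.* Let $\varphi$ be the impulse response from $w$ to the first output of a model of order at most $N$. The Cayley–Hamilton theorem for $e^{\tilde Ah}$ gives coefficients with

$$\sum_{l=0}^Nr_l\,\varphi(t+lh)=0,\qquad \sum_l|r_l|=1 .$$

Let $\bar\psi=\psi\mathbf 1_{I_0}$. Its translates by multiples of $h$ have essentially disjoint supports, so

$$1-\delta\le\int_{1/2}^{1+h/2}\Big|\sum_lr_l(\bar\psi-\varphi)(t+lh)\Big|\,dt\le\int_{1/2}^{3/2}|\bar\psi-\varphi| .$$

After rescaling time, the same argument applies on each of the $k+1$ disjoint intervals $[\tau_j/2,3\tau_j/2]$. Restoring the truncated tails gives

$$\int_0^{3\tau_k/2}\Big|\sum_j\psi_j-\varphi\Big|\ge(k+1)(1-2\delta).$$

An input with $v=0$ and $w(t)\in\{-1,1\}$ attains this integral as an output error. Taking $\delta$ small completes the proof. ∎

Since $N$ is arbitrary, the factor $O(k)$ in Theorem 1(ii) is optimal for every state budget that depends only on $k$.

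### B. Nonlinear Systems: Squared Error and Unbounded Gain

**Theorem 4 (Nonlinear Lower Bounds).** For every sufficiently small $\varepsilon>0$, each of the following exists and has an $\varepsilon$-equivalent ROM of order one.

(i) A scalar system satisfying the hypotheses of Theorem 2 with $L=3/2$, $\mu=1/2$ and $V=3$, for which every same-input model has error at least $\sqrt\varepsilon/8$.

(ii) A planar system satisfying Assumption 1 with $L=V=2$, for which every same-input model has error at least $1$.

*Proof.* (i) Let $0<h\le1/8$. Put $\phi(x)=\frac h2\sin^2(x/h)$ for $|x|\le\pi h$, and $\phi(x)=0$ otherwise. Consider

$$\dot x=-x+\phi(x)+u,\qquad \dot{\hat x}=-\hat x+\hat u,\qquad \hat y=\hat x,\qquad U=\hat U=[-1,1].$$

The stated constants hold because $|\phi'|\le1/2$ and $|x|\le1$. Let $\Phi(x)=2\int_0^x\phi$, so that $|\Phi|\le\beta:=\pi h^2/2$. Impose the relation

$$\hat u=(1\pm2\phi)(u+\phi)\mp2\phi x .$$

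Wherever $\phi\ne0$, we have $2|x|+2\phi\le1$. With the upper signs, $|\hat u|\le1$ therefore implies $|u|\le1$. With the lower signs, $|u|\le1$ implies $|\hat u|\le1$. These are the two interfaces.

For $s=x-\hat x\pm\Phi(x)$, they give $\dot s=-s\pm\Phi(x)$. Thus $\mathcal S=2s^2+2\beta^2$ dominates $(x-\hat x)^2$ and satisfies $\mathscr L\mathcal S\le-\mathcal S+4\beta^2$. The precision is $\varepsilon=2\beta=\pi h^2$.

The constant inputs $\pm(\pi-1)h/2$ drive $\Sigma$ to equilibria $x_\pm$, with $x_+=\pi h/2$. They satisfy $x_++x_-=\phi(x_+)+\phi(x_-)\ge h/2$. The two outputs of a linear model sum to zero, so its error is at least $h/4\ge\sqrt\varepsilon/8$.

(ii) Let $h=\varepsilon/2\le1/2$, $U=[-1,1]$ and $\hat U=[0,1]$. Consider

$$\dot x_1=-x_1+hu,\qquad \dot x_2=-h^2x_2+x_1^2,\qquad \dot{\hat x}=h^2(\hat u-\hat x),\qquad \hat y=(0,\hat x).$$

Assumption 1 holds on $[-h,h]\times[0,1]$. Put $\xi=x_1/h$. The interface $\hat u=\xi^2$ gives $\hat x=x_2$, and hence error at most $h$.

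Conversely, $u=(\hat u+2\xi-\xi^2)/2$ keeps $\xi$ and $u$ in $[0,1]$. The variable $s=x_2-\hat x+2h^2\xi$ satisfies $\dot s=-h^2(s-2h^2\xi)$, so $0\le s\le2h^2$. The output error is at most $h+2h^2\le\varepsilon$.

Both inputs $u\equiv1$ and $u\equiv-1$ drive $x_2$ to $1$. Every linear same-input model therefore has error at least $1$. ∎

## VI. Conclusion

For two-sided linear ROMs with bounded inputs, the worst-case value of an interface depends on the class of the original system. For stable linear systems it is a factor of order $k$, up to a logarithm when no states may be added. For contractive Lipschitz systems it is a squaring of the error. Without a uniform contraction rate, an interface can achieve arbitrary precision where every same-input linear model fails. Removing the logarithm and allowing state constraints remain open.
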